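\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the FITS$^3$ algorithm\\
by comparison of function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FITS$^3$ algorithm of Zhao, Dong, Zhao and Wu is designed for least-squares
problems with a non-convex non-Lipschitz group regularization. Their main theorem
states that, under a Kurdyka--\L ojasiewicz (K\L) assumption, the iterates have
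finite length and converge to a stationary point. We give a short self-contained
proof. One inequality shows that each iterate is the center of a ball, of radius
proportional to the step, on which the value function stays above the level reached
two iterations later. The K\L\ property bounds these radii by a telescoping series.
The proof needs no formula for the subdifferential of the objective, no relative
error estimate and no abstract convergence theorem. It covers all $p\ge1$ and the
inexact inner solver at once, under slightly weaker hypotheses than the original.
\end{abstract}

\section{Introduction}

This paper concerns the group sparse model
\begin{equation}\label{model}
\min_{x\in\RR^n}\Big\{\cE(x):=\frac12\|Ax-b\|^2
+\alpha\sum_{g\in\cG}\psi(\|x_g\|_p)\Big\}.
\end{equation}
Here $0\ne A\in\RR^{m\times n}$, $b\in\RR^m$, $\alpha>0$, $1\le p<\infty$, and $\cG$
is a partition of $\{1,\dots,n\}$ into groups. The function $\psi$ is concave, with
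infinite slope at $0$. Taking $\psi(t)=t^q$ with $0<q<1$ gives the $\ell_{p,q}$ model
studied in \cite{Hu}, a non-convex relative of the group lasso \cite{YL}.

For \eqref{model}, Zhao, Dong, Zhao and Wu \cite{ZDZW} introduced FITS$^3$ (fast
iterative thresholding with support-and-scale shrinking). It discards small groups and
takes an extrapolated, reweighted proximal gradient step on the others. They proved
that the whole sequence converges if a certain value function $\cH$ has the K\L\
property. Their proof establishes sufficient decrease, explicit bounds on the nonzero
groups, and a relative error estimate, that is, a bound on a subgradient of $\cH$ at
each iterate. The last two steps treat $p=1$ and $p>1$ separately. Finite length is
then taken from the abstract theorem in \cite{iPiano}.

The shortest arguments we know for methods of this kind are those of Wen, Chen and
Pong \cite{WCP} and Yu and Pong \cite{YP}; see also \cite{WZW} for $\ell_q$
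regularization. They can be adapted to FITS$^3$ once its support has settled. They
follow the scheme of \cite{ABS,BST} as well. After sufficient decrease, one computes the
subdifferential, proves a relative error estimate, makes the K\L\ inequality uniform
on the cluster set, and sets aside the case of finite termination. The concavity of
the desingularizing function then gives a recursion between consecutive step lengths.
Lewis and Tian \cite{LT} give a concise metric version of this scheme, in which the
relative error estimate becomes a bound on the slope.

We keep the sufficient decrease and replace what comes after it. Sufficient decrease is
obtained by testing the subproblem at the current iterate. If the test point is
allowed to move a little, the same computation gives
\begin{equation}\label{idea}
\cH(w^{k+2})+\frac c2\|w^{k+1}-w^k\|^2\le \cH(w)+C\|w-w^k\|^2
\quad\text{for all $w$ near } w^k:=(x^k,x^{k-1}).
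\end{equation}
Both conclusions of the theorem come from \eqref{idea}. Letting $k\to\infty$ gives
stationarity. Also, $\cH>\cH(w^{k+2})$ on a ball about $w^k$ whose radius is
proportional to the step. By the K\L\ inequality, a reparametrization of $\cH$ drops on
that ball by at least half the radius. The radii, and hence the steps, are therefore
summable.

The view of the K\L\ property as a bound on distances between sublevel sets is due to
Bolte, Daniilidis, Ley and Mazet \cite{BDLM}. They built on the error bounds of Az\'e
and Corvellec \cite{AC} and applied this view to the proximal point algorithm. Other
ways to avoid bounding subgradients of the objective at the iterates are the value
function method of Bolte and Pauwels \cite{BP} and the use of Ekeland's principle by
Drusvyatskiy, Ioffe and Lewis \cite{DIL}. Our contribution is the two-step inequality
\eqref{idea}, which makes the sublevel set argument available for an extrapolated,
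inexact method with a non-Lipschitz objective.

Section~\ref{sec:pre} fixes notation and proves an elementary lemma.
Section~\ref{sec:alg} recalls FITS$^3$. Section~\ref{sec:conv} proves \eqref{idea}
and the convergence theorem.

\section{Notation and preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(w,r)$
for the closed ball with center $w$ and radius $r$. The subvector of $x$ indexed by
$g\in\cG$ is $x_g$, and $\cS(x)=\{g\in\cG:x_g\ne0\}$ is the group support. We put
$f(x)=\frac12\|Ax-b\|^2$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave, and $C^2$ on
$(0,\infty)$. It satisfies $\psi(0)=0$, $\psi'(0+)=+\infty$, and $\psi(t)\to\infty$
as $t\to\infty$.
\end{assumption}

Thus $\psi'>0$, and $\cE$ is nonnegative and continuous, with bounded sublevel sets.
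This is the setting of \cite{ZDZW}, where the continuity of $\psi$ at $0$ is used
tacitly, except that we do not require $\psi''$ to be increasing.

We denote by $\partial h$ the limiting subdifferential \cite[Definition 8.3]{RW} of a
continuous function $h:\RR^d\to\RR$. For convex $h$ it is the usual subdifferential. A
point $v$ is stationary if $0\in\partial h(v)$. For non-convex functions we need only
the following immediate consequence of the definition:
\begin{equation}\label{touch}
h\ge h_0\text{ near }v,\quad h(v)=h_0(v),\quad h_0\text{ differentiable at }v
\quad\Longrightarrow\quad \nabla h_0(v)\in\partial h(v).
\end{equation}

The function $h$ has the \emph{K\L\ property} at $\bar w$ if there are $\eta>0$ and a
continuous $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous
positive derivative on $(0,\eta)$, such that
\begin{equation}\label{KL}
\varphi'\big(h(w)-h(\bar w)\big)\,\dist\big(0,\partial h(w)\big)\ge1
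\end{equation}
for all $w$ near $\bar w$ with $0<h(w)-h(\bar w)<\eta$. It is a \emph{K\L\ function}
if this holds at every $\bar w$ with $\partial h(\bar w)\neq\emptyset$. The usual
definition also requires $\varphi$ to be concave, which we shall not need.

The next lemma is a form of the classical decrease principle \cite[Chapter 3]{CLSW}.

\begin{lemma}\label{lem:drop}
Let $h:\RR^d\to\RR$ be continuous and let $B=B(w_0,r)$ with $r>0$. Let $\varphi$ be
$C^1$, with $\varphi'>0$, on an open interval containing $h(B)$. If
$\varphi'(h(w))\dist(0,\partial h(w))\ge1$ for all $w\in B$, then some $v\in B$
satisfies
\[
\varphi(h(v))\le\varphi(h(w_0))-r/2 .
\]
\end{lemma}

\begin{proof}
Put $Q(w)=\|w-w_0\|^2/(2r)$. Let $v$ minimize $\varphi\circ h+Q$ over $B$, and let $a$
be the minimum value. Suppose that $v$ is an interior point. Then
$h\ge\varphi^{-1}(a-Q)$ near $v$, with equality at $v$, so
$-\nabla Q(v)/\varphi'(h(v))\in\partial h(v)$ by \eqref{touch}. The hypothesis gives
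$1\le\|\nabla Q(v)\|=\|v-w_0\|/r<1$, a contradiction. Hence $v$ is on the boundary, and
$\varphi(h(v))+r/2=a\le\varphi(h(w_0))$.
\end{proof}

\section{Algorithm}\label{sec:alg}

We recall FITS$^3$ from \cite{ZDZW}, with its inexact inner solver and without its
stopping test. The parameters are a threshold $\tau\ge0$, a tolerance
$\varepsilon\in[0,1)$, and numbers $\beta$ and $t_k\ge0$ such that
\begin{equation}\label{param}
\beta\ge\|A^\top A\|,\qquad \hat t:=\sup_k t_k<\sqrt{1-\varepsilon}.
\end{equation}
Given $x^0\in\RR^n$, set $x^{-1}=\tilde x^{-1}=x^0$ and repeat the following steps for
$k=0,1,2,\dots$

\begin{enumerate}
\item Obtain $\tilde x^k$ from $x^k$ by setting to zero every group with
$\|x^k_g\|_p<\tau$. Let $\tilde\cS^k=\cS(\tilde x^k)$.
\item Set $z^k_g=\tilde x^k_g+t_k(\tilde x^k_g-\tilde x^{k-1}_g)$ for
$g\in\tilde\cS^k$ and $z^k_g=0$ otherwise. Let $y^k=z^k-\nabla f(z^k)/\beta$.
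\item Set $x_g^{k+1}=0$ for $g\notin\tilde\cS^k$. For $g\in\tilde\cS^k$, let
$x^{k+1}_g$ be an approximate minimizer of
\[
\cJ^k_g(\xi)=\frac\beta2\|\xi-y^k_g\|^2+\alpha\psi'(\|\tilde x^k_g\|_p)\|\xi\|_p ,
\]
in the sense that there is a vector
\begin{equation}\label{inexact}
\lambda_g^{k+1}\in\partial\cJ_g^k(x_g^{k+1})\quad\text{with}\quad
\|\lambda_g^{k+1}\|\le\frac{\beta\varepsilon}2\|x_g^{k+1}-\tilde x_g^k\|.
\end{equation}
\end{enumerate}

\begin{remark}\label{rem:param}
Condition \eqref{param} covers all the parameters allowed in \cite{ZDZW}. There
$\beta>L:=\|A^\top A\|$ and $\hat t<\bar t$, where
\[
\bar t=\frac{\sqrt{(\beta+L)^2-4\beta\varepsilon L}-(\beta-L)}{2L}\in(0,1]
\]
solves $L\bar t^{\,2}+(\beta-L)\bar t=\beta(1-\varepsilon)$. Since
$\bar t\ge\bar t^{\,2}$, this equation gives $\bar t\le\sqrt{1-\varepsilon}$. The
inequality is strict when $\varepsilon>0$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

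Let $\{x^k\}$ be generated by FITS$^3$ under \eqref{param}. We use the value function of
\cite{ZDZW},
\[
\cH(x,u)=\cE(x)+\frac{\beta(1-\varepsilon)}2\|x-u\|^2,
\]
and the abbreviations
\[
w^k=(x^k,x^{k-1}),\qquad \cH_k=\cH(w^k),\qquad d_k=\|x^k-x^{k-1}\|,\qquad
c=\frac\beta2(1-\varepsilon-\hat t^{\,2})>0 .
\]

As observed in \cite{ZDZW}, the inclusions
$\cS(x^{k+1})\subseteq\tilde\cS^k\subseteq\cS(x^k)$ force all these sets to equal one
set $\cS$ from some index $K$ on. \emph{From now on, $k>K$.} Then $\tilde x^k=x^k$ and
$z^k=x^k+t_k(x^k-x^{k-1})$, and the iterates lie in the subspace
$V=\{v\in\RR^n:\cS(v)\subseteq\cS\}$.

The error made in linearizing $\psi$ is
\[
R^k(v)=\alpha\sum_{g\in\cS}\Big[\psi(\|x^k_g\|_p)
+\psi'(\|x^k_g\|_p)\big(\|v_g\|_p-\|x^k_g\|_p\big)-\psi(\|v_g\|_p)\Big].
\]
It is nonnegative by concavity, and $R^k(x^k)=0$. Since $f$ is quadratic, the function
$\sum_{g\in\cS}\cJ_g^k(v_g)$ agrees on $V$, up to an additive constant, with
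\[
\cE(v)+\frac12\Big(\beta\|v-z^k\|^2-\|A(v-z^k)\|^2\Big)+R^k(v).
\]
The middle term lies between $0$ and $\frac\beta2\|v-z^k\|^2$. The whole function is
$\beta$-strongly convex on $V$, and by \eqref{inexact} it has a subgradient of norm at
most $\frac{\beta\varepsilon}2d_{k+1}$ at $x^{k+1}$. This gives a three-point
inequality of the usual kind (cf.\ \cite[Lemma 2.3]{BT}): for all $v\in V$,
\begin{equation}\label{three}
\cE(x^{k+1})+\frac\beta2\|v-x^{k+1}\|^2-\frac{\beta\varepsilon}2d_{k+1}\|v-x^{k+1}\|
\le\cE(v)+\frac\beta2\|v-z^k\|^2+R^k(v).
\end{equation}

We use \eqref{three} twice. The choice $v=x^k$ gives the known sufficient decrease
\cite{WCP,YP,ZDZW}.

\begin{lemma}\label{lem:descent}
For all $k>K$,
\begin{equation}\label{descent}
\cH_{k+1}+c\,d_k^2\le\cH_k .
\end{equation}
Consequently $\cH_k$ decreases to a limit $\zeta\ge0$, $d_k\to0$, and $\{x^k\}$ is
bounded. For $g\in\cS$, the norms $\|x_g^k\|_p$ are bounded away from zero.
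\end{lemma}

\begin{proof}
For $v=x^k$, \eqref{three} reads $\cH_{k+1}\le\cE(x^k)+\frac\beta2t_k^2d_k^2$, and the
right side is at most $\cH_k-c\,d_k^2$. The three consequences follow because
$0\le\cE(x^k)\le\cH_k$ and $\cE$ has bounded sublevel sets.

For $g\in\cS$, thresholding gives $\|x_g^k\|_p\ge\tau$, which proves the last claim if
$\tau>0$. If $\tau=0$, put $\xi=x_g^{k+1}\ne0$. The inequality
$\cJ_g^k(\xi)\le\cJ_g^k(0)+\langle\lambda_g^{k+1},\xi\rangle$ gives
$\alpha\psi'(\|x_g^k\|_p)\le\langle\beta y_g^k+\lambda_g^{k+1},\xi\rangle/\|\xi\|_p$.
The right side is bounded in $k$, so the claim follows from $\psi'(0+)=+\infty$.
\end{proof}

A choice of $v$ near $x^k$ gives the key inequality.

\begin{lemma}\label{lem:key}
There are constants $C,\rho>0$ such that, for all $k>K$ and all $w\in B(w^k,\rho)$,
\begin{equation}\label{key}
\cH_{k+2}+\frac c2\|w^{k+1}-w^k\|^2\le\cH(w)+C\|w-w^k\|^2 .
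\end{equation}
\end{lemma}

\begin{proof}
Write $w=(x,u)$ and $\delta=\|w-w^k\|\le\rho\le1$. Let $v\in V$ be $x$ with the groups
outside $\cS$ set to zero, so that $\|v-x^k\|\le\delta$. We first show that, for
suitable $\rho$ and $M$ independent of $k$ and $w$,
\begin{equation}\label{two}
\cE(v)\le\cE(x)\qquad\text{and}\qquad R^k(v)\le M\delta^2 .
\end{equation}
For $g\notin\cS$ we have $\|x_g\|_p\le\sqrt n\,\rho$. As $f$ is Lipschitz on bounded
sets, $f(v)-f(x)$ is at most a fixed multiple of $\sum_{g\notin\cS}\|x_g\|_p$. For
small $\rho$ this is at most $\alpha\sum_{g\notin\cS}\psi(\|x_g\|_p)$, because
$\psi(t)/t\ge\psi'(t)\to\infty$ as $t\downarrow0$. This is the first inequality. For
$g\in\cS$, the numbers $\|v_g\|_p$ and $\|x_g^k\|_p$ differ by at most
$\sqrt n\,\delta$. By Lemma~\ref{lem:descent}, for small $\rho$ they lie in a fixed
compact subinterval of $(0,\infty)$, on which $\psi''$ is bounded. Taylor's formula
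gives the second inequality.

Now insert $v$ in \eqref{three}. Since
$\|v-x^{k+1}\|^2\ge d_{k+1}^2-2\delta d_{k+1}$ and $\|v-x^{k+1}\|\le d_{k+1}+\delta$,
the left side is at least $\cH_{k+1}-\frac32\beta\delta d_{k+1}$. Since
$\|v-z^k\|\le\hat t d_k+\delta$ and $d_k^2\le\|x-u\|^2+4\delta d_k$, the right side is,
by \eqref{two}, at most
\[
\cE(x)+\Big(\frac{\beta(1-\varepsilon)}2-c\Big)d_k^2+\beta\delta d_k+(\beta+M)\delta^2
\le\cH(w)-c\,d_k^2+3\beta\delta d_k+(\beta+M)\delta^2 .
\]
Together with \eqref{descent} for the index $k+1$, this yields
\[
\cH_{k+2}+c\,(d_k^2+d_{k+1}^2)\le\cH(w)+3\beta\delta(d_k+d_{k+1})+(\beta+M)\delta^2 .
\]
Finally, $3\beta\delta d_j\le\frac c2d_j^2+\frac{9\beta^2}{2c}\delta^2$ for $j=k,k+1$,
and $d_k^2+d_{k+1}^2=\|w^{k+1}-w^k\|^2$. So \eqref{key} holds with
$C=\beta+M+9\beta^2/c$.
\end{proof}

We can now prove the convergence theorem. By Remark~\ref{rem:param}, it contains the
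main theorem of \cite{ZDZW}.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} and \eqref{param} hold and that $\cH$ is a K\L\
function. Then every sequence $\{x^k\}$ generated by FITS$^3$ satisfies
$\sum_{k=0}^\infty\|x^k-x^{k-1}\|<\infty$ and converges to a stationary point of $\cE$.
\end{theorem}

\begin{proof}
Let $\bar w$ be a cluster point of the bounded sequence $\{w^k\}$. By
Lemma~\ref{lem:descent} and continuity, $\bar w=(\bar x,\bar x)$ for some $\bar x$, and
$\cH(\bar w)=\zeta$.

\emph{Stationarity.} Passing to the limit in \eqref{key} along a subsequence gives
$\cH(w)\ge\cH(\bar w)-C\|w-\bar w\|^2$ whenever $\|w-\bar w\|<\rho$. With $w=(x,x)$,
this says that $\cE(x)\ge\cE(\bar x)-2C\|x-\bar x\|^2$ for $x$ near $\bar x$. By
\eqref{touch}, $0\in\partial\cH(\bar w)$ and $0\in\partial\cE(\bar x)$.

\emph{Finite length.} Fix $\theta>0$ with $C\theta^2<c/2$, and put
$r_k=\theta\|w^{k+1}-w^k\|$, so that $r_k\to0$. By \eqref{key},
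\begin{equation}\label{ball}
\cH>\cH_{k+2}\ge\zeta\quad\text{on }B(w^k,r_k),\qquad\text{whenever }0<r_k\le\rho .
\end{equation}
Since $\partial\cH(\bar w)\ne\emptyset$, the function $\cH$ has the K\L\ property at
$\bar w$, with some $\eta$ and $\varphi$. By continuity, there is $\sigma>0$ such that
$\cH<\zeta+\eta$ on $B(\bar w,2\sigma)$ and \eqref{KL} holds at every point of this
ball where $\cH>\zeta$. Let $U$ be the open ball with center $\bar w$ and radius
$\sigma$.

Suppose that $w^k\in U$ and $0<r_k\le\min\{\rho,\sigma\}$. By \eqref{ball},
Lemma~\ref{lem:drop} applies to $h=\cH-\zeta$ on $B(w^k,r_k)$, and the point $v$ it
provides has $\cH(v)>\cH_{k+2}$. Therefore
\[
\frac{r_k}2\le\varphi(\cH_k-\zeta)-\varphi(\cH_{k+2}-\zeta).
\]
The right sides are defined and nonnegative for all large $k$, and their sum
telescopes. Hence $\sum_{k:\,w^k\in U}r_k<\infty$.

The set of cluster points is compact, so finitely many such balls $U$ cover it, and
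their union contains all but finitely many $w^k$. Thus $\sum_kr_k<\infty$. As
$d_k\le r_k/\theta$, the sequence $\{x^k\}$ has finite length. It therefore converges,
and its limit is stationary by the first part.
\end{proof}

\begin{remark}
The only subgradients at the iterates that occur above are the vectors
$\lambda_g^{k+1}$ supplied by the inner solver. The exponent $p$ enters only through
the fact that $\|\cdot\|_p$ is a norm, which is why $p=1$ needs no separate treatment.
Finite termination needs none either, because indices with $r_k=0$ add nothing to the
sum.
\end{remark}

\section{Conclusions}

The convergence of FITS$^3$ follows from the three-point inequality \eqref{three},
tested at and near the current iterate, and from the elementary Lemma~\ref{lem:drop}.
These replace the subdifferential calculus, the relative error estimate and the step
length recursion of the usual K\L\ analysis. The proof also shows that neither the
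monotonicity of $\psi''$ nor the concavity of the desingularizing function is needed,
and that the extrapolation bound $\bar t$ can be raised to $\sqrt{1-\varepsilon}$.

\end{document}
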